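# The information in the eigenvalue processes of a large factor panel: sufficiency of the largest eigenvalue and exact power bounds for break tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many tests for structural breaks in panel data follow the eigenvalues of the sample covariance matrix as the sample grows. We determine the best power that any such test can have. The panel is Gaussian, its dimension $N$ is proportional to its length $T$, and its common factor may have any strength from just above the spectral phase transition up to pervasive. We approximate the joint law of all $NT$ sequential eigenvalues in total variation by an explicit Markov chain. The likelihood ratio splits into two independent Gaussian terms, one from the largest eigenvalue and one from the rest. For local breaks whose component orthogonal to the loadings tends to zero, the largest eigenvalue process is asymptotically sufficient. With loading vector $\gamma$, a rotation $\psi$ can be detected only when $|\psi|^2$ reaches the order $\min(|\gamma|^2/\sqrt T,1)$, and we give the exact power envelope on this boundary. For strong factors, one additional number computed from the second half of the sample lowers the boundary from order $1$ to order $T^{-1/2}$.

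## 1. Introduction

This paper asks how much the sequential sample eigenvalues of a panel can reveal about a structural break. Horváth and Rice (2015) proposed following the largest eigenvalue of the covariance matrix of the first $k$ observations as $k$ increases. One statistic then responds to changes in both the mean and the factor loadings, and no factors have to be estimated. They obtained a Wiener limit when $N^2/T\to0$ and proved consistency against certain breaks. They also pointed out that a change orthogonal to the leading eigenvector could be missed.

Later work has moved to $N$ proportional to $T$. Dörnemann and Paul (2024) derive the limit of the spiked eigenvalue processes, and Dörnemann and Dette (2024) treat sequential linear spectral statistics. Bao et al. (2026) monitor one-step increments of such statistics for Fisher matrices. These papers study particular tests. They leave open whether the largest eigenvalue is the right one to follow, and whether a break that it misses could be found in the other eigenvalues.

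Optimality theory is available for a single spectrum. Onatski et al. (2013, 2014) and Johnstone and Onatski (2020) obtain power envelopes for spikes below the phase transition; see also Dobriban (2017). Above the transition, Dharmawansa et al. (2014) show, for F-ratios, that the largest eigenvalue carries the local information about the size of a spike. All of this rests on an explicit density for the eigenvalues. An explicit law for the whole sequence of spectra is known for certain complex Wishart models (Dieker and Warren (2009)). After a rotation of the loadings or a shift in the mean, however, the sequence is a hidden Markov process whose hidden state is the sample eigenbasis.

We solve the resulting filtering problem asymptotically. An entropy identity shows that past spectra say almost nothing about the present eigenvectors beyond what the present spectrum says. Integration by parts on the orthogonal group then gives the finer accuracy needed for the leading eigenvector. This yields the likelihood ratio of the entire array (Theorem 2.2), the sufficiency of the largest eigenvalue process (Corollary 2.1), and exact power envelopes (Theorems 3.1 and 3.2).

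We work with one factor and independent Gaussian observations. Our upper bounds on power hold in any larger model, including models with serial dependence. Attainment of the bounds is proved only in the Gaussian model, with known initial factor strength. Factors at or below the phase transition are not treated.

Section 2 gives the model and the main results. Section 3 applies them to breaks in the loadings and in the mean. The proofs are in Section 4.

## 2. Model, assumptions, and the law of the eigenvalue processes

We observe vectors in $\mathbb R^N$,
$$X_t=\mu_t+\gamma_t\eta_t+e_t,\qquad 1\le t\le T,\tag{2.1}$$
where the $\eta_t$ and the coordinates of the $e_t$ are independent standard normal. The null hypothesis is
$$H_0:\ \mu_t=0,\quad \gamma_t=\gamma\quad\text{for all }t.$$
An unknown initial mean is allowed in Section 3. Put $h=|\gamma|^2$ and $u=\gamma/|\gamma|$, and write $v^\perp$ for the component of $v$ orthogonal to $u$. All parameters may depend on $T$.

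Let $S_k=\sum_{t\le k}X_tX_t^\top$ have eigenvalues $\lambda_1(k)\ge\dots\ge\lambda_N(k)$, forming the diagonal matrix $\Lambda_k$. Let $\mathcal G_k=\sigma(\Lambda_1,\dots,\Lambda_k)$. A *spectral test* is a test that depends on the data only through $\Lambda_1,\dots,\Lambda_T$. The law of this array is $P_T$ under (2.1) and $P_T^0$ under $H_0$.

**Assumption 2.1.** $N/T\to c\in(0,\infty)$, $t^*=\lfloor\theta T\rfloor$ with $0<\theta<1$, and $(1+\varepsilon_0)\sqrt{N/t^*}\le h\le CT$ for some $\varepsilon_0>0$.

**Assumption 2.2.** For $t\le t^*$ we have $\gamma_t=\gamma$ and $\mu_t=0$. All $\gamma_t$ and $\mu_t$ lie in a subspace $\mathcal U$ of fixed dimension $r+1$. Uniformly in $t$,
$$u^\top\gamma_t=\sqrt h\,(1+O(T^{-1/2})),\qquad |\gamma_t^\perp|^2=O(\min(1,hT^{-1/2})),$$
$$(u^\top\mu_t)^2=O(hT^{-1/2}),\qquad |\mu_t^\perp|=O(1).$$

The first assumption says that the factor is visible in the spectrum by time $t^*$. The second fixes the scale of the changes. They may be abrupt, gradual or repeated.

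Write $c_k=N/k$ and
$$\Sigma_k=\frac1kES_k=I+\sum_{a=0}^rh_a\phi_a\phi_a^\top,\qquad h_0\ge\dots\ge h_r\ge0,$$
where $\phi_0,\dots,\phi_r$ is an orthonormal basis of $\mathcal U$. We often suppress the dependence on $k$.

**Assumption 2.3.** $h_1\le(1-\varepsilon_0)\sqrt{c_k}$ for $t^*\le k\le T$.

This excludes changes so large that a second eigenvalue separates from the bulk.

The next observation enters through
$$p_a=\phi_a^\top\gamma_{k+1},\qquad q_a=\phi_a^\top\mu_{k+1},\qquad \tilde h_a=p_a^2+q_a^2,$$
$$\Delta_k=\frac1{1+h}\Big\{\tilde h_0-h-\frac{c_k}{h^2}(\tilde h_0-h_0)\Big\}.$$
We will see that $\Delta_k=O(T^{-1/2})$. We also need
$$g(z,\ell)=\frac{c_k(1+z)}{(1+z)(c_k+z)-z\ell},\qquad \varsigma_k=\frac{h^2-c_k}{h(1+h)},\qquad \ell_+=(1+\sqrt{c_k})^2,$$
and the following functions of $\Lambda_k$:
$$\ell_j=\min\Big(\frac{\lambda_j}k,\ell_+\Big),\qquad \Theta=\sum_{j\ge2}\frac1{\lambda_1-\lambda_j},\qquad \sigma_k^2=\max\{(1+h)(1-\Theta),1\}.$$

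If $y$ is the vector of coordinates of $X_{k+1}$ in an eigenbasis of $S_k$, then $\Lambda_{k+1}$ is the spectrum of $\Lambda_k+yy^\top$. Hence
$$\frac{\det(z-\Lambda_{k+1})}{\det(z-\Lambda_k)}=1-\sum_j\frac{y_j^2}{z-\lambda_j(k)}.\tag{2.2}$$
So two consecutive spectra determine the $y_j^2$, summed over equal eigenvalues. They do not determine the signs of the $y_j$.

**Definition 2.1.** $R_T$ is the law of the following chain. Up to time $t^*$ it evolves as under $H_0$. For $t^*\le k<T$, draw $x\sim N(0,1+\Delta_k)$ and set $y_1=\sigma_kx$. Given $x$, draw independent $y_j\sim N(0,1+d_j+f_j)$ for $j\ge2$, where
$$d_j=\frac hN\{1+\varsigma_k(x^2-1)\}\,g(h,\ell_j),\qquad f_j=\frac1N\sum_{a=1}^r(q_a^2+p_a^2x^2)\,g(h_a,\ell_j).$$
Then $\Lambda_{k+1}$ is the spectrum of $\Lambda_k+yy^\top$. Under $H_0$ we have $\Delta_k=f_j=0$, and we write $R_T^0$.

**Theorem 2.1.** *If Assumptions 2.1–2.3 hold, then $\|P_T-R_T\|_{TV}\to0$. This remains true if, in Definition 2.1, $\Delta_k$ is changed by $o(T^{-1/2})$ and $p_a^2,q_a^2,h_a$ $(a\ge1)$ are changed by $o(1)$, uniformly in $k$.*

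With sums over $t^*\le k<T$, define
$$Z_{\rm top}=\frac12\sum_k\Delta_k\Big(\frac{\lambda_1(k+1)-\lambda_1(k)}{1+h}-1\Big),\qquad \tau_{\rm top}^2=\frac12\sum_k\Delta_k^2,$$
$$Z_{\rm bulk}=\frac12\sum_k\sum_{j\ge2}f_j\,(y_j^2-1-d_j),\qquad \tau_{\rm bulk}^2=\frac12\sum_k\sum_{a,b=1}^r\frac{\tilde h_a\tilde h_b+2p_a^2p_b^2}{N-kh_ah_b}.$$
Here $x=y_1/\sigma_k$. By (2.2), both statistics are functions of the array. The two variances are bounded.

**Theorem 2.2.** *If Assumptions 2.1–2.3 hold, then under $H_0$*
$$\log\frac{dP_T}{dP_T^0}=Z_{\rm top}+Z_{\rm bulk}-\frac12(\tau_{\rm top}^2+\tau_{\rm bulk}^2)+o_P(1).$$
*If $\tau_{\rm top}\to\tau_1$ and $\tau_{\rm bulk}\to\tau_2$, then $Z_{\rm top}$ and $Z_{\rm bulk}$ converge jointly to independent $N(0,\tau_1^2)$ and $N(0,\tau_2^2)$ variables. The laws $P_T$ and $P_T^0$ are then mutually contiguous. The largest limiting power of a spectral test of asymptotic level $\alpha$ is*
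$$\Phi(\tau-z_\alpha),\qquad \tau^2=\tau_1^2+\tau_2^2,\qquad z_\alpha=\Phi^{-1}(1-\alpha).\tag{2.3}$$
*If $\tau>0$, it is attained by rejecting when $Z_{\rm top}+Z_{\rm bulk}>\tau z_\alpha$.*

**Corollary 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold and $\max_t(|\gamma_t^\perp|+|\mu_t^\perp|)\to0$. Then under $H_0$*
$$\log\frac{dP_T}{dP_T^0}=Z_{\rm top}-\frac12\tau_{\rm top}^2+o_P(1).$$
*Thus the largest eigenvalue process is asymptotically sufficient for the whole array, and a linear functional of this process is an asymptotically most powerful spectral test.*

When $h=o(\sqrt T)$, the corollary covers every change in the loadings allowed by Assumption 2.2. The remaining $(N-1)T$ eigenvalues then add nothing to the process used by Horváth and Rice.

## 3. Changepoint detection

### 3.1. Breaks in the loadings and in the mean

Consider the single break model
$$X_t=\mu+\delta I\{t>t^*\}+(\gamma+\psi I\{t>t^*\})\eta_t+e_t,\qquad 0\le t\le T,\tag{3.1}$$
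with $\mu$ unknown. In this section $S_k=\sum_{t=0}^k(X_t-\bar X_k)(X_t-\bar X_k)^\top$, where $\bar X_k$ is the mean of $X_0,\dots,X_k$. We center at the running mean, so that $S_k$ uses only data available at time $k$. Horváth and Rice center at the mean of the full sample.

Let $\rho^*=\frac32\sqrt{3c/\theta}$ if $\theta\le1/3$, and $\rho^*=\sqrt c/\{\theta(1-\theta)\}$ otherwise. For $0\le\rho<\rho^*$ put
$$\mathcal I(\rho)=\frac12\int_\theta^1\frac{\rho^2(\theta/s)^4}{c-\rho^2\theta^2(s-\theta)^2/s^3}\,ds.$$

**Theorem 3.1.** *Let (3.1) and Assumption 2.1 hold with $\delta=0$, $\gamma^\top(\gamma+\psi)>0$ and $h\to\bar h\le\infty$. Suppose that*
$$\frac{\sqrt T(|\gamma+\psi|^2-h)}h\to\kappa,\qquad \frac{\sqrt T|\psi^\perp|^2}h\to\nu,\qquad |\psi^\perp|^2\to\rho,$$
*with finite limits. If $\rho<\rho^*$, the power envelope of spectral tests is (2.3) with*
$$\tau_1^2=\frac1{2(1+1/\bar h)^2}\int_\theta^1\Big[\frac d{ds}\Big\{\Big(1-\frac c{s\bar h^2}\Big)(s-\theta)\Big(\kappa-\frac{\nu\theta}s\Big)\Big\}\Big]^2ds,\qquad \tau_2^2=3\,\mathcal I(\rho).$$
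*If $\rho=0$, the largest eigenvalue process attains the envelope. If $\rho>\rho^*$, the second eigenvalue gives a consistent test.*

**Theorem 3.2.** *Let (3.1) and Assumption 2.1 hold with $\psi=0$, $\delta\perp\gamma$ and $|\delta|^2\to\rho<\infty$. If $\rho<\rho^*$, the power envelope is (2.3) with $\tau_1=0$ and $\tau_2^2=\mathcal I(\rho)$. If $\rho>\rho^*$, the second eigenvalue gives a consistent test.*

For a pure rotation, that is $\kappa=0$, the limiting power of every spectral test is at most its level when
$$|\psi^\perp|^2=o\big(\min(h/\sqrt T,\,1)\big).$$
This rate is sharp. So a stronger factor makes rotations harder to detect. The information lies in the largest eigenvalue when $h\ll\sqrt T$, in the smaller ones when $h\gg\sqrt T$, and in both when $h\asymp\sqrt T$.

### 3.2. Using the second half of the sample

For strong factors, the loss comes from always starting the sample at the same date. For a set $J$ of times, let $U(J)$ be the sum of all eigenvalues but the largest of the centered scatter matrix of $\{X_t:t\in J\}$. Let $J_1$ and $J_2$ be the two halves of the sample and put
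$$D_T=U(J_1\cup J_2)-U(J_1)-U(J_2).$$
This is a Chow statistic, related to the pooled tests of Breitung and Eickmeier (2011). Only $U(J_2)$ is not a function of the array.

**Theorem 3.3.** *Let (3.1) and Assumption 2.1 hold with $h/\sqrt T\to\infty$ and $|\delta|+|\psi|=O(1)$. Under $H_0$, $(D_T-2N)/(2\sqrt N)$ is asymptotically standard normal. It tends to infinity in probability if $\sqrt T(|\delta^\perp|^2+|\psi^\perp|^2)\to\infty$.*

Thus there are breaks with $T^{-1/2}\ll|\psi^\perp|^2\ll1$ against which all $NT$ sequential eigenvalues are powerless, although one further number gives power tending to one.

## 4. Technical results

Throughout, $t^*\le k\le T$. All estimates are uniform in $k$; limits may be checked along arbitrary sequences $k=k(T)$. The letters $C$ and $c_0$ denote positive constants.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-D})$ for every $D$. We write $A\prec B$ if $|A|\le T^\varepsilon B$ w.o.p. for every $\varepsilon>0$. The variables whose expectations we take have moments bounded by powers of $T$. Exceptional events of this size are therefore negligible in expectations and conditional expectations.

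Let $P$ be the law of the data under (2.1). Let $Q_k$ be the law of independent $N(0,\Sigma_k)$ observations. Kullback–Leibler divergence is written $\mathrm{KL}$, and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

We use two published results.

* For finitely many fixed spikes $z_1\ge z_2\ge\cdots\ge0$ and $N/k\to c'$, the ratio $\lambda_j(k)/k$ tends to $(1+z_j)(1+c'/z_j)$ if $z_j>\sqrt{c'}$, and to $(1+\sqrt{c'})^2$ otherwise (Baik and Silverstein (2006)). The eigenvalues are stochastically increasing in the spikes, so this extends to convergent spikes.
* For two laws of a finite random sequence, the squared total variation distance is at most an absolute constant times the expected sum of the $H^2$ distances between the one-step conditional laws. The expectation may be taken under either law (Kabanov et al. (1986)).

### 4.1. Proof of Theorem 2.1

By Assumption 2.2, the matrices $\operatorname{cov}(X_t)$, $EX_tX_t^\top$ and $\Sigma_k$ all lie between constant multiples of $I+\gamma\gamma^\top$. Moreover, $u^\top\Sigma_ku-1=h(1+O(T^{-1/2}))$, which exceeds $h_1$ by at least $c_0h$. Bounding $|(\Sigma_ku)^\perp|$ shows that the angle between $u$ and $\phi_0$ is at most
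$$Ch^{-1/2}\max_t\big(|\gamma_t^\perp|+T^{-1/4}|\mu_t^\perp|\big).\tag{4.1}$$
Consequently $h_0=h(1+O(T^{-1/2}))$, and for all $t$ and all $a\ge1$,
$$\begin{aligned}\phi_0^\top\gamma_t&=\sqrt h\,(1+O(T^{-1/2})),&\qquad \phi_0^\top\mu_t&=O(\sqrt h\,T^{-1/4}),\\ \phi_a^\top\gamma_t&=O(\min(1,\sqrt h\,T^{-1/4})),&\qquad \phi_a^\top\mu_t&=O(1).\end{aligned}\tag{4.2}$$
In particular $\Delta_k=O(T^{-1/2})$.

Let $F_k$ be the Marchenko–Pastur law with ratio $c_k$. To the right of its support, the function $z\mapsto\int(z-\ell)^{-1}dF_k(\ell)$ has inverse $s\mapsto1/s+1/(1-c_ks)$. With $\ell_h=(1+h)(1+c_k/h)$ and $0\le z,z'<\sqrt{c_k}$, partial fractions give
$$\int g(z,\cdot)g(z',\cdot)\,dF_k=\frac1{1-zz'/c_k},\qquad \int\frac{dF_k(\ell)}{\ell_h-\ell}=\frac1{h+c_k}.\tag{4.3}$$
For $\ell\le\ell_+$, the denominator of $g(z,\ell)$ is at least $(z-\sqrt{c_k})^2$. Hence $g(h_a,\ell_j)$, $a\ge1$, and $hg(h,\ell_j)$ are bounded.

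Write $S_k=V\Lambda_kV^\top$. Here $V=(v_1,\dots,v_N)$ is chosen uniformly among all such orthogonal matrices, so its columns have independent random signs. Put
$$z_a=V^\top\phi_a,\qquad \beta_a=\frac{h_a}{1+h_a},\qquad \Upsilon=z_{01}^2-1+\Theta/\beta_0.$$
For $j\ge2$ and $a\ge1$, put
$$w_{0j}=\sqrt h\,z_{0j},\qquad w_{aj}=z_{aj},\qquad m_{0j}=\frac{hg(h,\ell_j)}N,\qquad m_{aj}=\frac{g(h_a,\ell_j)}N.$$

**Lemma 4.1.** *Fix $\varepsilon>0$, and let $\vartheta_j\in[-1,1]$ be $\mathcal G_k$-measurable. Under $Q_k$, statements (i) and (ii) hold with probability at least $1-e^{-c_0T}$, where $c_0$ depends on $\varepsilon$.*

*(i) $|\lambda_1/(k\ell_h)-1|\le\varepsilon$, $\lambda_2/k\le\ell_++\varepsilon$, $|\Theta-c_k/(h+c_k)|\le\varepsilon$, and the empirical law of the $\lambda_j/k$ is within $\varepsilon$ of $F_k$ in the Lévy metric.*

*(ii) $\big|\sum_{j\ge2}\vartheta_j(w_{aj}w_{bj}-I\{a=b\}m_{aj})\big|\le\varepsilon$ for $0\le a,b\le r$.*

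*(iii) Moreover, $\sum_jw_{aj}^6\le CT^{-2}$ w.o.p. for $0\le a\le r$. For $a\ge1$,*
$$\sum_{j\ge2}\vartheta_jw_{0j}w_{aj}\prec T^{-1/2},\qquad z_{a1}\prec(hT)^{-1/2},\qquad \Upsilon\prec T^{-1/2}.$$

*Proof.* By interlacing, $\lambda_2$ is at most the top eigenvalue of the compression of $S_k$ to $\phi_0^\perp$. The spikes of this compression are subcritical. Also, $\lambda_1$ lies between $\phi_0^\top S_k\phi_0$ and that quantity plus the same top eigenvalue, which settles the case $h\to\infty$. So (i) follows from the Marchenko–Pastur law, the Baik–Silverstein limits, (4.3), and Gaussian concentration of singular values. The same bounds hold for the compressions used below. For small $\varepsilon$, (i) implies
$$\lambda_1-\lambda_2\ge c_0Th,\qquad 1-\Theta/\beta_0\ge c_0,\qquad \sigma_k^2=(1+h)(1-\Theta)\asymp h.\tag{4.4}$$

For standard normal data, $V$ is Haar distributed and independent of $V^\top(X_1,\dots,X_k)$. Hence under $Q_k$, given $\mathcal G_k$, the frame $(z_a)$ has density proportional to $\exp(\frac12\sum_a\beta_az_a^\top\Lambda_kz_a)$.

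Fix $a$ and condition also on the $z_b$ with $b\ne a$. Then $z_a$ has density proportional to $\exp(\frac12\beta_az^\top Mz)$ on the unit sphere of their orthogonal complement $L$. Here $M$ is the compression of $\Lambda_k$ to $L$, and $n=\dim L=N-r$. The spectrum of $M$ is that of a Wishart matrix with the single spike $h_a$.

*Case $a\ge1$.* Choose $\zeta$ so that $K=\zeta-\beta_aM$ is positive definite on $L$ and $\operatorname{tr}K^{-1}=1$. By (4.3) with $z'=0$, outside an exponentially unlikely event, $\zeta/k$ is as close as we wish to $c_k+h_a$. In particular the eigenvalues of $K$ are of order $T$.

We use the angular Gaussian envelope of Kent et al. (2018). If $\xi\sim N(0,K^{-1})$, then $\xi/|\xi|$ has density proportional to $(z^\top Kz)^{-n/2}$. The ratio of the density of $z_a$ to this density is proportional to
$$\Psi(z^\top Kz/n),\qquad \Psi(s)=(se^{1-s})^{n/2}\le1.$$
Chebyshev's inequality gives $\xi^\top K\xi/(n|\xi|^2)=1+O_P(n^{-1/2})$, so the mean of $\Psi$ is bounded below. Therefore the conditional law of $z_a$ is at most $C$ times the law of $\xi/|\xi|$.

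Extend $K^{-1}$ by zero to $\mathbb R^N$. It differs from the diagonal matrix with entries $(\zeta-\beta_a\lambda_j)^{-1}I\{j\ge2\}$ by a matrix of bounded rank and norm $O(1/T)$. It is therefore as close as we wish, in trace norm, to $\operatorname{diag}(0,m_{a2},\dots,m_{aN})$. Bernstein's inequality for Gaussian quadratic forms gives (ii) for $b=a$.

The $\ell^6$ norm of $\xi$ has mean $O(T^{-1/3})$. As a function of a standard normal vector it has Lipschitz constant $O(T^{-1/2})$. This gives the sixth-power bound.

*Case $a=0$.* Let $(\hat\lambda,\hat v)$ be the top eigenpair of $M$. Write $z_0=\pm(1-|\xi|^2)^{1/2}\hat v+\xi$ with $\xi\in L\cap\hat v^\perp$, and let $K=\beta_0(\hat\lambda-M)$ on this space. On the unit ball, $\xi$ has density proportional to
$$(1-|\xi|^2)^{-1/2}\exp(-\xi^\top K\xi/2).$$
Outside an exponentially unlikely event, the eigenvalues of $K$ are of order $Th$ and $\operatorname{tr}K^{-1}\le1-c_0$.

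Under $N(0,K^{-1})$, the unit ball has probability at least $1/2$, and $|\xi|^2$ has density at most $\|K\|\le CT^2$. By Hölder's inequality, an event of Gaussian probability $\pi$ has conditional probability at most $CT^2\pi^{1/3}$. The two Gaussian bounds of the previous case therefore apply to $\sqrt h\,\xi$. Its covariance is close in trace norm to $\operatorname{diag}(0,m_{02},\dots,m_{0N})$. We also obtain $|\xi|^2-\operatorname{tr}K^{-1}\prec T^{-1/2}$.

It remains to control $\hat v$. We have $(\Lambda_k-\hat\lambda)\hat v=\sum_{b\ge1}\pi_bz_b$ with $\pi_b=\phi_b^\top S_kV\hat v$. Up to sign, $V\hat v$ depends only on the components of the data orthogonal to $\phi_1,\dots,\phi_r$. Given these components, $|\pi_b|$ is the modulus of an $N(0,(1+h_b)\hat\lambda)$ variable. With $\chi=\max_b|\pi_b|/\hat\lambda^{1/2}$, it follows that
$$\sqrt h\,|\hat v_j|\le C\chi T^{-1/2}\sum_{b\ge1}|w_{bj}|,\qquad j\ge2.$$
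Here $\chi\prec1$, and for each $\varepsilon'>0$ the event $\chi>\varepsilon'\sqrt T$ is exponentially unlikely. This proves (ii) for $a=b=0$, and the sixth-power bound for $a=0$.

It also gives $\sum_{j\ge2}\hat v_j^2\prec T^{-1}$. Hence $1-z_{01}^2-|\xi|^2\prec T^{-1/2}$ and $1-\hat\lambda/\lambda_1\prec T^{-1}$. By interlacing, $\operatorname{tr}K^{-1}-\Theta/\beta_0\prec T^{-1}$. Thus $\Upsilon\prec T^{-1/2}$.

*Mixed terms.* Let $a\ge1$ and $b\ne a$. Given the other columns, $\sum_j\vartheta_jw_{aj}w_{bj}$ is linear in $z_a$. Its Gaussian counterpart has variance $O(|w_b|^2/T)$, and $|w_b|\le C$ by the cases already proved. This completes (ii) and gives the first $\prec$ bound in (iii). Finally, $z_{01}z_{a1}=-h^{-1/2}\sum_{j\ge2}w_{0j}w_{aj}$, and $z_{01}^2\ge c_0$ w.o.p. This gives the bound for $z_{a1}$. ∎

Let $Y_t\in\mathbb R^{r+1}$ have coordinates $Y_{ta}=\phi_a^\top X_t/\sqrt{1+h_a}$. Under $P$, these are independent Gaussian vectors with bounded means. Their covariance matrices are bounded above and below, and $\sum_{t\le k}EY_tY_t^\top=kI$.

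**Lemma 4.2.** *An event determined by $(S_k,V)$ that holds w.o.p. under $Q_k$ holds w.o.p. under $P$. The law of $(S_{k-1},X_k)$ under $P$ is contiguous to its law under $Q_k$.*

*Proof.* Under both laws, the components of the data in $\mathcal U^\perp$ are standard normal and independent of the $Y_t$. By rotational invariance in the time index, the conditional law of $S_k$ given the $Y_t$ depends only on $B_k=\sum_{t\le k}Y_tY_t^\top$. So it is enough to compare the two laws of $Z=(B_k-kI)/\sqrt k$.

Under $P$, the characteristic function of $Z$ at a symmetric matrix $A$ has modulus at most $(1+c_0\|A\|^2/k)^{-k/4}$. Hence $Z$ has a bounded density. Also, $P(\|Z\|>s)\le Ce^{-c_0s^2}$ for $s\le\sqrt k$. Under $Q_k$, the Wishart formula shows that the density of $Z$ is at least $c_0e^{-C\|Z\|^2}$ on $\|Z\|\le\sqrt k/2$. Thus
$$P(\mathcal A)\le Ce^{Cs^2}Q_k(\mathcal A)+Ce^{-c_0s^2}.$$
Taking $s^2=D\log T$ proves the first claim. The same argument for $(B_{k-1},Y_k)$, with $s$ fixed, proves the second. ∎

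So Lemma 4.1(i) holds w.o.p. under $P$. Part (iii) does too, when the $\vartheta_j$ are functions of $\Lambda_k$. Part (ii) involves the whole past and needs a different argument.

**Lemma 4.3.** *Let $\mathcal J_k$ be the divergence of the law of $(\Lambda_1,\dots,\Lambda_k,S_k)$ under $P$ from its law under $Q_k$. Then $\max_k\mathcal J_k=o(T)$.*

*Proof.* We have $\mathcal J_{t^*}=0$. It suffices to show that $\limsup(\mathcal J_k-\mathcal J_{k-1})\le0$ along every sequence $k>t^*$.

On the first $k-1$ observations, $\log(dQ_{k-1}/dQ_k)$ is an affine function of $S_{k-1}$, and $ES_{k-1}=(k-1)\Sigma_{k-1}$. Replacing $Q_{k-1}$ by $Q_k$ in $\mathcal J_{k-1}$ therefore adds
$$(k-1)\,\mathrm{KL}\big(N(0,\Sigma_{k-1})\,\|\,N(0,\Sigma_k)\big)=O(1/T).$$

Put $X_k^*=\sum_j\epsilon_j(v_j^\top X_k)v_j$, with independent uniform signs $\epsilon_j$. Let $Y_k^*$ be formed from $X_k^*$ as $Y_k$ is from $X_k$.

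The positive eigenvalues of $S_k$ are simple, and $X_k$ lies in its range. As in (2.2), $\Lambda_{k-1}$ and $S_k$ therefore determine every $|v_j^\top X_k|$. Under $Q_k$, the law of the data given $S_k$ is invariant under orthogonal maps that commute with $S_k$, and these maps preserve all the spectra. Hence, under $Q_k$, the signs of the nonzero $v_j^\top X_k$ are uniform given $\mathcal G_k$, $S_k$ and $V$.

Apply the chain rule in two orders to $\mathcal G_{k-1}\vee\sigma(S_{k-1},X_k)=\mathcal G_k\vee\sigma(S_k,X_k)$. Then use data processing on the term that accounts for the signs. With $\mathcal L$ denoting laws under $P$, we get
$$\mathcal J_k-\mathcal J_{k-1}\le\mathrm{KL}\big(\mathcal L(Y_k)\,\|\,N(0,I)\big)-\mathrm{KL}\big(\mathcal L(Y_k)\,\|\,\mathcal L(Y_k^*)\big)+O(1/T).\tag{4.5}$$

Under $Q_k$ we may write $v_j^\top X_k=\sqrt{\lambda_j}\,\omega_j$, where $\omega$ is uniform on the unit sphere of $\mathbb R^k$ and independent of $(S_k,V)$. Thus
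$$Y_{ka}^*=(1+h_a)^{-1/2}\sum_j\epsilon_j\sqrt{\lambda_j}\,\omega_jz_{aj}.$$
For $a\ge1$, Lemma 4.1(iii) shows that all the summands, including the one with $j=1$, are uniformly $o_P(1)$. Their covariance matrix with respect to the signs converges to $I_r$. Indeed, given $(S_k,V)$, its mean is a block of $B_k/k$ and its entries have variance $o_P(1)$. If $h\to\infty$, then also $Y_{k0}^*-\epsilon_1Y_{k0}=o_P(1)$.

By Lemma 4.2, these statements remain true under $P$. Lindeberg's theorem shows that $(Y_{ka}^*)_{a\ge1}$ is asymptotically $N(0,I_r)$, conditionally on the data, $V$ and $\epsilon_1$.

Pass to a subsequence along which $\mathcal L(Y_k)$ converges, and either $h\to\infty$ or $h$ is bounded. By (4.2), $Y_{k0}$ is asymptotically standard normal.

If $h\to\infty$, then $Y_k^*$ converges to $N(0,I)$. By joint lower semicontinuity of KL, the lower limit of the second divergence in (4.5) is at least the limit of the first.

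If $h$ is bounded, (4.2) makes $Y_{k0}$ asymptotically independent of the other coordinates. Deleting it does not change the limit of the first divergence, and can only decrease the second. The same conclusion follows. ∎

Now let $k<T$, $y=V^\top X_{k+1}$ and $x=y_1/\sigma_k$. Put $G=v_1^\top\gamma_{k+1}$ and $G'=v_1^\top\mu_{k+1}$. By (4.2) and Lemma 4.1(iii),
$$G-z_{01}p_0\prec T^{-3/4},\qquad G'-z_{01}q_0\prec T^{-1/2}.\tag{4.6}$$
Given the past data and $V$, the variable $x$ is normal with mean $G'/\sigma_k$ and variance $(1+G^2)/\sigma_k^2$. Using $\Upsilon\prec T^{-1/2}$, we find
$$G'/\sigma_k\prec T^{-1/4},\qquad (1+G^2)/\sigma_k^2-1\prec T^{-1/2}.\tag{4.7}$$

**Lemma 4.4.** *Put $\mathcal D_j=E[w_{aj}w_{bj}\mid\mathcal G_k,x]-I\{a=b\}m_{aj}$, with expectations under $P$. Then*
$$E\Big[(1+x^2)^2\sum_{j\ge2}\mathcal D_j^2\Big]=o(1/T).$$

*Proof.* Extend $Q_k$ by letting $x$ be an independent standard normal variable. By (4.7) and Lemma 4.3, the divergence of $P$ from this law, on $\mathcal G_k\vee\sigma(S_k,V,x)$, is $o(T)$.

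Take $\vartheta_j=\operatorname{sign}\mathcal D_j$ in Lemma 4.1(ii). The inequality
$$P(\mathcal A)\le\frac{\mathrm{KL}+\log2}{\log(1/Q_k(\mathcal A))}$$
shows that the sum in (ii) tends to zero in $P$-probability. The sum is bounded w.o.p. by the sixth-power bound, so its mean tends to zero. This mean is $E\sum_j|\mathcal D_j|$.

Jensen's inequality and the sixth-power bound give $E[(1+x^2)^4\sum_j|\mathcal D_j|^3]=O(T^{-2})$. The Cauchy–Schwarz inequality completes the proof. ∎

Lemma 4.4 suffices for the small eigenvalues. For the largest one we need a conditional mean to accuracy $o(T^{-1/2})$.

**Lemma 4.5.** *Under $P$, $E[\Upsilon\mid\mathcal G_k]\prec T^{-3/4}$.*

*Proof.* We work on the $\mathcal G_k$-event of Lemma 4.1(i). Let $X$ be the $N\times k$ data matrix and $\mathsf p$ its Gaussian density. Given $V^\top X$, which determines $\Lambda_1,\dots,\Lambda_k$, the matrix $V$ has Haar density proportional to $\mathsf p(X)$.

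Let $\partial_j$ be the derivative along the rotation with $\partial_jv_1=v_j$ and $\partial_jv_j=-v_1$, keeping $V^\top X$ fixed. Define
$$\mathsf c_t=\Sigma_k^{-1}X_t-\operatorname{cov}(X_t)^{-1}(X_t-\mu_t)\in\mathcal U,\qquad \Xi=\sum_{t\le k}\mathsf c_tX_t^\top.$$
Then $E\Xi=0$, and
$$\partial_j\log\mathsf p=(\lambda_1-\lambda_j)\sum_a\beta_az_{a1}z_{aj}+v_j^\top\Xi v_1-v_1^\top\Xi v_j.$$
Invariance of Haar measure gives
$$E\big[z_{0j}^2-z_{01}^2+z_{01}z_{0j}\,\partial_j\log\mathsf p\ \big|\ \mathcal G_k\big]=0.$$
Divide by $\lambda_1-\lambda_j$ and sum over $j\ge2$, using the orthonormality of the $z_a$. With $\mathsf r=\sum_{j\ge2}z_{0j}v_j/(\lambda_1-\lambda_j)$, this yields
$$\beta_0E[z_{01}^2\Upsilon\mid\mathcal G_k]=E\Big[\phi_0^\top\mathsf r-\sum_{a\ge1}\beta_az_{01}^2z_{a1}^2+z_{01}(\mathsf r^\top\Xi v_1-v_1^\top\Xi\mathsf r)\ \Big|\ \mathcal G_k\Big].\tag{4.8}$$
We have $|\mathsf r|\le C/(Th)$, so the first two terms on the right are $\prec T^{-1}$.

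To bound the last term, put $\iota_0=T^{-1/4}$ and $\iota_a=1$ for $a\ge1$. We claim that, for every vector $v$ determined by $(S_k,V)$,
$$\phi_a^\top\Xi v\prec\iota_a(v^\top S_kv)^{1/2}.\tag{4.9}$$
Indeed,
$$\phi_a^\top\mathsf c_t=(1+h_a)^{-1/2}\big[Y_t-\operatorname{cov}(Y_t)^{-1}(Y_t-EY_t)\big]_a.$$
By (4.2), $EY_{t0}=O(T^{-1/4})$, and column $0$ of $\operatorname{cov}(Y_t)$ differs from the corresponding unit vector by $O(\sqrt h\,T^{-1/4})$. So $\phi_a^\top\mathsf c_t$ is affine in $Y_t$ with coefficients $O(\iota_a)$.

Let $\mathsf c=(\phi_a^\top\mathsf c_t)_{t\le k}$ and $Y=(Y_1,\dots,Y_k)$. Then $|\mathsf c|\prec\iota_a\sqrt T$. The vector $Y\mathsf c$ is a sum of independent terms with total mean zero, so $|Y\mathsf c|\prec\iota_a\sqrt T$. Since $YY^\top\asymp TI$ w.o.p., the projection of $\mathsf c$ on the row space of $Y$ has length $\prec\iota_a$.

Given $(Y,S_k,V)$, the component of $X^\top v$ orthogonal to that row space has a uniformly distributed direction. As $\phi_a^\top\Xi v=\mathsf c^\top X^\top v$, the claim (4.9) follows.

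Now expand the left factor of each bilinear form in (4.8) in the basis $(\phi_a)$. We have $v_1^\top S_kv_1\le CTh$ and $\mathsf r^\top S_k\mathsf r\le C/T$. For $a\ge1$, Lemma 4.1(iii) gives $\phi_a^\top\mathsf r\prec T^{-3/2}h^{-1}$ and $\phi_a^\top v_1\prec T^{-1/2}$. By (4.9), the terms with $a=0$ are $\prec T^{-3/4}$ and the others are $\prec T^{-1}$.

Finally, $z_{01}^2\Upsilon=(1-\Theta/\beta_0)\Upsilon+\Upsilon^2$, and $\Upsilon^2\prec T^{-1}$. The lemma follows from (4.4). ∎

**Lemma 4.6.** *Let $A$ and $A'$ be random vectors in $\mathbb R^n$ whose laws are invariant under sign changes of the coordinates. Let $e$ be an independent standard normal vector. With an absolute constant $C$,*
$$H^2\big(\mathcal L(A+e),\mathcal L(A'+e)\big)\le C\Big\{\sum_j(EA_j^2-EA_j'^2)^2+E\|A\|_4^8+E\|A'\|_4^8\Big\}.$$

*Proof.* Put $\chi=\sum_jA_j^4$. We may assume $E\chi^2\le1$. Relative to the standard normal law, $A+e$ has density
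$$\mathsf p(y)=E\prod_j\cosh(A_jy_j)e^{-A_j^2/2}.$$
For fixed $A$, the product has squared $L^2$ norm $\prod_j\cosh(A_j^2)\le e^{\chi/2}$. Its Hermite components of degree at most two sum to $1+\frac12\sum_jA_j^2(y_j^2-1)$, which has squared norm $1+\chi/2$. When $\chi\le1$, the remainder therefore has norm at most $\chi$.

Split $\mathsf p=\mathsf p_1+\mathsf p_2$ according to $\chi\le1$ or $\chi>1$. Put $\mathsf f=\frac12\sum_jEA_j^2\,(y_j^2-1)$. Then
$$\int\mathsf p_2\le E\chi^2,\qquad \|\mathsf p_1-1-\mathsf f\|_2\le3E\chi,\qquad \|\mathsf f^2\|_2\le CE\chi.$$
For $s\ge0$ and real $t$ we have $|\sqrt s-1-t/2|\le C(|s-1-t|+t^2)$. Hence $\|\sqrt{\mathsf p}-1-\mathsf f/2\|_2^2\le CE\chi^2$. Apply this to both $A$ and $A'$, and subtract. ∎

*Proof of Theorem 2.1.* By the inequality of Kabanov et al. and data processing, it suffices to show the following. The conditional law of $y$ given $\mathcal G_k$ has expected $H^2$ distance $o(1/T)$ from the law in Definition 2.1. This distance is at most twice the distance between the laws of $x$, plus twice the expected distance between the laws of $(y_j)_{j\ge2}$ given $x$.

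*The leading coordinate.* By (4.2), (4.6) and Lemma 4.5,
$$E[y_1^2\mid\mathcal G_k]-\{1+\tilde h_0(1-\Theta/\beta_0)\}\prec hT^{-3/4}.$$
The expression in braces equals $(1-\Theta)(1+\tilde h_0)-\Theta(\tilde h_0-h_0)/h_0$. By Lemma 4.1(i), $\Theta/(1-\Theta)$ is w.o.p. as close as we wish to $c_k/h$. Dividing by $\sigma_k^2$ gives
$$E\big(E[x^2\mid\mathcal G_k]-1-\Delta_k\big)^2=o(1/T).$$

By (4.7), after modifying $x$ on a negligible event, we can write $x/(1-T^{-2/5})^{1/2}=A+e$. Here $e$ is an independent standard normal variable, and $EA^8=O(T^{-8/5})$. The random sign of $v_1$ makes $A$ symmetric. The law $N(0,1+\Delta_k)$ has the same representation. Lemma 4.6 with $n=1$ gives the required bound.

*The other coordinates.* We have $(y_j)_{j\ge2}=A+e$, where
$$A_j=\sum_{a=0}^r(q_a+p_a\eta_{k+1})z_{aj}$$
and $e$ is standard normal and independent of $(A,x,\mathcal G_k)$. Given $(\mathcal G_k,x)$, the law of $A$ is invariant under sign changes. By (4.2) and the sixth-power bound, $E\|A\|_4^8=O(T^{-2})$.

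Let $\mathcal V$ be generated by the past data and $v_2,\dots,v_N$. Given $\mathcal V$, observing $x$ amounts to observing the modulus of $G'+G\eta_{k+1}+v_1^\top e_{k+1}$. We use Gaussian conditioning, (4.7), and $\sigma_k^{-2}=1-\varsigma_k+o(1)$. They give, w.o.p. and up to errors $o(1)(1+x^2)$,
$$E[\eta_{k+1}\mid\mathcal V,x]=0,\qquad E[\eta_{k+1}^2\mid\mathcal V,x]=1+\varsigma_k(x^2-1).$$
By (4.2), $p_0^2/h\to1$ and $q_0^2/h\to0$. Also $p_a^2(1-\varsigma_k)\le Cp_a^2/h\to0$ for $a\ge1$. Lemma 4.4 now gives
$$E\sum_{j\ge2}\big(E[A_j^2\mid\mathcal G_k,x]-d_j-f_j\big)^2=o(1/T).$$
Apply Lemma 4.6 with independent $A_j'\sim N(0,d_j+f_j)$. This gives the required bound.

The changes of parameters allowed in the theorem affect none of these estimates. ∎

### 4.2. Proof of Theorem 2.2 and Corollary 2.1

Theorem 2.1 applies to both $P_T$ and $P_T^0$. We may therefore replace them by $R_T$ and $R_T^0$ and work under $R_T^0$. With probability tending to one, Lemma 4.1(i) holds for all $k$. We insert the indicators of these $\mathcal G_k$-measurable events where needed.

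By (2.2), the ratio of the two densities of $y$ is a function of $(\Lambda_k,\Lambda_{k+1})$. So $dR_T/dR_T^0$ is the product of these ratios. We have $\Delta_k=O(T^{-1/2})$ and $d_j+f_j\le C(1+x^2)/N$. Writing $x_k$ for $x$ at step $k$, Taylor expansion gives
$$\log\frac{dR_T}{dR_T^0}=\frac12\sum_k\Delta_k(x_k^2-1)+Z_{\rm bulk}-\frac14\sum_k\Delta_k^2-\frac14\sum_k\sum_{j\ge2}f_j^2+o_P(1).$$
The $x_k$ are independent standard normal. By (4.3) and the law of large numbers,
$$\frac12\sum_k\sum_{j\ge2}f_j^2=\tau_{\rm bulk}^2+o_P(1).$$
The first two terms in the expansion are orthogonal martingales, and their increments have fourth moments $O(T^{-2})$. The martingale central limit theorem gives their joint limit.

It remains to replace $x_k^2$ by an increment of the largest eigenvalue. Put
$$D=\lambda_1(k+1)-\lambda_1(k),\qquad \zeta_k=\sum_{j\ge2}\frac{y_j^2-1}{\lambda_1-\lambda_j},$$
so that $\zeta_k\prec T^{-1/2}$. Equation (2.2) gives
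$$\frac{y_1^2}D=1-\sum_{j\ge2}\frac{y_j^2}{\lambda_1+D-\lambda_j}\ge1-\Theta-\zeta_k.$$
Hence $D\prec h$. By (4.4), deleting $D$ from the denominators then costs $\prec T^{-1}$. It follows that
$$\frac D{1+h}-x_k^2-\frac{x_k^2\zeta_k}{1-\Theta}\prec T^{-1}.$$
Given $\mathcal G_k$, the term $x_k^2\zeta_k/(1-\Theta)$ has mean $O(1/T)$ and second moment $O(1/T)$. Since $\Delta_k=O(T^{-1/2})$, we obtain
$$\frac12\sum_k\Delta_k(x_k^2-1)=Z_{\rm top}+o_P(1).$$
Contiguity and (2.3) follow from Le Cam's first and third lemmas and the Neyman–Pearson lemma.

In Corollary 2.1, interlacing gives $h_1\le\max_t(|\gamma_t^\perp|^2+|\mu_t^\perp|^2)\to0$, so Assumption 2.3 holds. By (4.1), $p_a\to0$ and $q_a\to0$ for $a\ge1$. Thus $\tau_{\rm bulk}\to0$. ∎

### 4.3. Proof of Theorems 3.1–3.3

*Proof of Theorems 3.1 and 3.2.* We use the recursive residuals of Brown et al. (1975),
$$\tilde X_t=\{t/(t+1)\}^{1/2}(X_t-\bar X_{t-1}),\qquad S_k=\sum_{t=1}^k\tilde X_t\tilde X_t^\top.$$
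Let $n=t^*+1$. Let $\Gamma$ be the covariance matrix after the break, and let $\mathcal U$ be a plane containing $\gamma$, $\psi$ and $\delta$. Write $\bar X_{t^*}=\mu+n^{-1/2}\Gamma^{1/2}W$. The vector $W$ is independent of $\tilde X_1,\dots,\tilde X_{t^*}$ and of the later observations. It is standard normal on $\mathcal U^\perp$. Its component $W_{\mathcal U}$ is centered normal, with covariance bounded above and below.

Suppose first that $W_{\mathcal U}\sim N(\mathsf v,I)$ for a fixed $\mathsf v\in\mathbb R^2$. Then the residuals are independent. They follow (2.1), with
$$\gamma_t=\gamma+\psi,\qquad \mu_t=\frac n{\sqrt{t(t+1)}}\big(\delta-n^{-1/2}\Gamma^{1/2}\mathsf v\big),\qquad t>t^*.$$
Put $s=k/T$.

For the mean break, $W_{\mathcal U}$ does have this law, with $\mathsf v=0$. When $\rho<\rho^*$ we get $\Delta_k=p_1=0$ and, up to $o(1)$,
$$h_1=\rho\theta(s-\theta)/s^2,\qquad q_1^2=\rho\theta^2/s^2.$$

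For the loading break, put $a(s)=(s-\theta)(\kappa-\nu\theta/s)$. Diagonalizing the $2\times2$ matrix $\Sigma_k|_{\mathcal U}$ gives, up to $o(1)$ and for every $\mathsf v$,
$$\sqrt T\Big(\frac{h_0}h-1\Big)=\frac{a(s)}s,\qquad \sqrt T\Big(\frac{\tilde h_0}h-1\Big)=a'(s),$$
$$h_1=\frac{\rho\theta(s-\theta)}{s^2},\qquad p_1^2=\frac{\rho\theta^2}{s^2},\qquad q_1=0.$$

In both cases $h_1/\sqrt{c_k}$ is asymptotically largest at $s=\min(3\theta,1)$. Assumption 2.3 therefore holds when $\rho<\rho^*$. Substitution into $\tau_{\rm top}^2$ and $\tau_{\rm bulk}^2$ gives the stated values.

For the loading break we must still pass to the true law of $W_{\mathcal U}$. Let $K_T(w)$ be the law of the array given $W_{\mathcal U}=w$. The limits above do not depend on $\mathsf v$. So by Theorem 2.1 there is a single chain $R_T$ such that
$$\Big\|\int\mathsf f(w)\{K_T(w)-R_T\}\,dw\Big\|_{TV}\to0$$
whenever $\mathsf f$ is a translate of the standard normal density.

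These translates span a dense subspace of $L^1$, by Wiener's Tauberian theorem. The linear maps in the display are uniformly bounded on $L^1$. The convergence therefore holds uniformly on compact subsets of $L^1$, and the true densities of $W_{\mathcal U}$ lie in such a set. The conclusions of Theorem 2.2 follow.

If $\rho>\rho^*$, take $k=\lfloor T\min(3\theta,1)\rfloor$. Then $\Sigma_k$ has two spikes exceeding $\sqrt{c_k}$ by a fixed margin. Under $Q_k$, monotonicity and the Baik–Silverstein limits show that $\lambda_2(k)/k$ exceeds $\ell_+$ by a fixed margin, with probability tending to one. The proof of Lemma 4.2 does not use Assumption 2.3, so the same is true when $W_{\mathcal U}\sim N(0,I)$. It then holds for the true law of $W_{\mathcal U}$ by contiguity. Under $H_0$, $\lambda_2(k)/k-\ell_+\to0$ in probability. ∎

*Proof of Theorem 3.3.* Let $S$ be any of the three scatter matrices, and let $v$ be its top eigenvector. Write
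$$S=R+\mathsf b\mathsf b^\top,\qquad \mathsf b=Su/(u^\top Su)^{1/2}.$$
Then $R$ is nonnegative definite, $Ru=0$ and $\|R\|=O_P(T)$. Its trace is the residual sum of squares from regressing $X_t^\perp$ on $(1,u^\top X_t)$ over the segment.

The compression of $S$ to $u^\perp$ has norm $O_P(T)$, while $\lambda_1(S)\asymp Th$ in probability. So $|v^\perp|^2=O_P(1/h)$, and
$$0\le\lambda_1(S)-|\mathsf b|^2\le\|R\|\,|v^\perp|^2=O_P(T/h)=o_P(\sqrt T).$$
It follows that
$$D_T=\|X^\perp\Pi\|_F^2+o_P(\sqrt T).$$
Here $X^\perp$ has columns $X_t^\perp$, and $\Pi$ is the rank-two projection given by the difference of the hat matrices of the split and pooled regressions.

The noise $(e_t^\perp)$ is independent of $\Pi$ and of the factor. Conditionally, $\|X^\perp\Pi\|_F^2$ is therefore noncentral chi-square with $2(N-1)$ degrees of freedom. Under $H_0$ its noncentrality is zero.

Let $\epsilon_t=-1$ on $J_1$ and $\epsilon_t=1$ on $J_2$. The range of $\Pi$ is asymptotically spanned by the orthonormal vectors $T^{-1/2}(\epsilon_t)$ and $T^{-1/2}(\epsilon_t\eta_t)$. Under the alternative, the noncentrality is thus
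$$T\{\min(\theta,1-\theta)^2+o_P(1)\}\,(|\delta^\perp|^2+|\psi^\perp|^2).$$
Both claims follow. ∎

## References

Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 1382–1408.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.

Breitung, J. and Eickmeier, S. (2011). Testing for structural breaks in dynamic factor models. *J. Econometrics* 163, 71–84.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* 37, 149–192.

Dharmawansa, P., Johnstone, I. M. and Onatski, A. (2014). Local asymptotic normality of the spectrum of high-dimensional spiked F-ratios. arXiv:1411.3875.

Dieker, A. B. and Warren, J. (2009). On the largest-eigenvalue process for generalized Wishart random matrices. *ALEA* 6, 369–376.

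Dobriban, E. (2017). Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45, 1810–1833.

Dörnemann, N. and Dette, H. (2024). Linear spectral statistics of sequential sample covariance matrices. *Ann. Inst. Henri Poincaré Probab. Stat.* 60; arXiv:2107.10036.

Dörnemann, N. and Paul, D. (2024). Detecting spectral breaks in spiked covariance models. arXiv:2404.19176.

Horváth, L. and Rice, G. (2015). Empirical eigenvalue based testing for structural breaks in linear panel data models. arXiv:1511.00284.

Johnstone, I. M. and Onatski, A. (2020). Testing in high-dimensional spiked models. *Ann. Statist.* 48, 1231–1254.

Kabanov, Yu. M., Liptser, R. Sh. and Shiryaev, A. N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* 71, 19–35.

Kent, J. T., Ganeiber, A. M. and Mardia, K. V. (2018). A new unified approach for the simulation of a wide class of directional distributions. *J. Comput. Graph. Statist.* 27, 291–301.

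Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 1204–1231.

Onatski, A., Moreira, M. J. and Hallin, M. (2014). Signal detection in high dimension: the multispiked case. *Ann. Statist.* 42, 225–254.
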